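# Power-law spectral rigidity forces normal diffusion in the Anderson model with a Cauchy component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson model on $\mathbb Z^d$ whose potential is a box or Gaussian variable plus an independent Cauchy variable of any positive width. Let $\chi(E)$ be the ratio of the variance to the mean of the number of levels in a band of width $E$ around a given energy, the volume being sent to infinity first. We prove that if $\chi(E)=O(E^\alpha)$ for some $\alpha>0$, then the exact averaged propagator at that energy converges under diffusive scaling to $(Dq^2-i\omega)^{-1}$, with $0<D<\infty$. Neither weak disorder nor a scaling hypothesis is needed. Consequently no such bound on $\chi$ holds at an energy where the dc conductivity vanishes. The main tool is an unconditional dynamical form of the Harris criterion.

---

Level statistics and transport are the two standard probes of a disordered system, and the theory usually proceeds from the second to the first. Let $N$ be the number of levels of a sample of size $L$ in a band of width $E$. In a three-dimensional metal, the diffusion pole leads to a variance $\langle(\delta N)^2\rangle\propto L^3E^{3/2}$ above the Thouless energy [1]. For narrow bands this is far below the Poisson value $\langle N\rangle$ that characterizes the insulator [2].

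At the mobility edge the answer has been disputed. A variance linear in $\langle N\rangle$ was proposed in Ref. [3]. Kravtsov, Lerner, Altshuler and Aronov [4] argued that the linear term cancels. They found instead a universal term $\langle N\rangle^\gamma$, with $\gamma=1-1/\nu d$ and $\nu$ the correlation length exponent, and a nonuniversal term proportional to $\langle N\rangle E^\alpha$. Later work restored the linear term and related it to multifractality [5,6,7]. These arguments are not rigorous, and they rely on critical scaling or on numerical evidence.

Here we go in the opposite direction. We show that *any* power-law gain over the Poisson variance forces the particle to diffuse normally.

Let $H=H_0+V$, where $H_0$ is the adjacency operator of $\mathbb Z^d$ or of the torus of side $L$, and
$$V_x=W_x+b\,C_x,\qquad b>0 .$$
All these variables are independent. The $C_x$ are standard Cauchy variables, and each $W_x$ is the same Lipschitz function of a standard Gaussian variable. This covers Gaussian and box distributions of any strength, as well as the Lloyd model $W=0$ [8]. Ensemble averages are written $\langle\cdots\rangle$ and scalar products $(\cdot,\cdot)$.

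Fix an energy $\varepsilon$. The density of states $\nu_0$ at $\varepsilon$ is positive and at most $1/\pi b$. For the band of width $E$ centred at $\varepsilon$ put
$$\chi(E)=\limsup_{L\to\infty}\frac{\langle(\delta N)^2\rangle}{\langle N\rangle}. \tag{1}$$
With $G(z)=(H-z)^{-1}$ on $\mathbb Z^d$, the exact propagator is
$$P(\omega,q)=\frac1{2\pi\nu_0}\sum_y e^{iq\cdot y}\big\langle G_{0y}(\varepsilon+\tfrac\omega2)\,G_{y0}(\varepsilon-\tfrac\omega2)\big\rangle,\qquad \operatorname{Im}\omega>0. \tag{2}$$

**Theorem 1.** *For the model above, suppose that for some $\alpha>0$*
$$\chi(E)\le CE^\alpha,\qquad 0<E\le1. \tag{3}$$
*Then there is a constant $0<D<\infty$ such that, for all $q\in\mathbb R^d$ and $\operatorname{Im}\omega>0$,*
$$\lim_{\lambda\downarrow0}\lambda P(\lambda\omega,\sqrt\lambda\,q)=\frac1{Dq^2-i\omega}. \tag{4}$$
*In particular the dc conductivity is positive:*
$$\liminf_{\eta\downarrow0}\ \eta^2\sum_y|y|^2\big\langle|G_{0y}(\varepsilon+i\eta)|^2\big\rangle\ge\pi\nu_0\,dD. \tag{5}$$

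Thus a condition on the eigenvalues alone produces the diffusion pole. Conversely, wherever the left side of (5) vanishes, $\limsup_{E\to0}E^{-\alpha}\chi(E)=\infty$ for every $\alpha>0$. A variance made up of the two terms of Ref. [4] satisfies (3). In this model it can therefore occur only at an energy with normal diffusion, and never at a mobility edge of zero conductivity, whatever the critical exponents.

The Harris criterion [9] enters Ref. [4] as a restriction on $\gamma$. Here it drives the proof. Its simplest form needs no assumption on the spectrum.

**Theorem 2.** *For the model above, let $\eta>0$, let $A$ be a function on $\mathbb Z^d$ with $|A|\le1$, and put $\Phi=\eta\sum_yA(y)\langle|G_{0y}(\varepsilon+i\eta)|^2\rangle$. Then $\Phi$ is locally Lipschitz in $(\varepsilon,b)$, and*
$$|\partial_\varepsilon\Phi|,\ |\partial_b\Phi|\le b^{-3/2}\eta^{-1/2}. \tag{6}$$

For example, suppose that $\Phi$, evaluated at $\varepsilon=\varepsilon_c+t\eta^{1/\nu d}$, tends to a nonconstant function of $t$ as $\eta\to0$. Then (6) gives $\nu d\ge2$, that is, $\gamma\ge1/2$. In the theorem of Chayes, Chayes, Fisher and Spencer [10] the corresponding bound is the square root of the volume. In (6) it is the square root of the time.

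The closest rigorous results on diffusion concern weak disorder. Diffusion up to long finite times was obtained in Ref. [11]. Recent preprints establish absolutely continuous spectrum for $d\ge3$ [12] and diffusion for $d=3$ [13] at fixed weak disorder. Those results need no hypothesis like (3), while Theorem 1 needs no small parameter.

Several ideas below are borrowed. Resolvents are used as martingales along characteristics, as in Ref. [14]. Lemma 1 was suggested by the standard quantum limit of noisy metrology [15], and it plays the role of the revealment inequality of Ref. [16]. The zero–one argument in Lemma 2 is of the Jakšić–Last type [17], and the use of the environment seen from the particle follows Ref. [18].

We begin with the Harris inequality. For a sequence $Z=(Z_x)$ with $\inf_x\operatorname{Im}Z_x>0$, write
$$G(Z)=(H_0+W-\varepsilon-Z)^{-1},\qquad m_x=\operatorname{Im}G_{xx}.$$
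This matrix is symmetric and holomorphic in each $Z_x$. If all $\operatorname{Im}Z_x\ge\sigma$, where $0<\sigma\le1$, the Ward identity and the Combes–Thomas bound give
$$m_x=\sum_y\operatorname{Im}Z_y\,|G_{xy}|^2,\qquad |G_{xy}|\le2\sigma^{-1}e^{-c\sigma|x-y|}. \tag{7}$$
Adding $u$ to $Z_z$ changes $G_{xy}$ by
$$\frac{u\,G_{xz}G_{zy}}{1-uG_{zz}}. \tag{8}$$
We also use the Poisson formula repeatedly. If $v$ is Cauchy with centre $\operatorname{Re}\zeta$ and width $\operatorname{Im}\zeta$, the mean of a bounded holomorphic function of $v$ in the upper half-plane is its value at $\zeta$. By (7), this extends to averages of $G$ over infinitely many variables.

Fix $W$, a number $\sigma>0$, and points $\zeta_x$ with $h_x=\operatorname{Im}\zeta_x>0$. Let $v_x$ be independent Cauchy variables associated with $\zeta_x$, and let $\langle\cdots\rangle_x$ be the average over $v_x$ alone. With $G=G(v+i\sigma)$ and basis vectors $\mathbf 1_x$, set
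$$\psi=G\mathbf 1_0,\qquad \psi^x=\langle\psi\rangle_x,\qquad w_x=\frac{v_x-\zeta_x}{v_x-\bar\zeta_x},\qquad \Psi_x=\bar w_x(\psi-\psi^x).$$

**Lemma 1.** *The random vectors $\Psi_x$ are orthogonal:*
$$\sigma\langle(\Psi_x,\Psi_y)\rangle=\delta_{xy}\,\ell_x,\qquad \ell_x=h_x\langle|\psi^x(x)|^2\rangle=\tfrac12\big\langle|\langle\bar w_xG_{00}\rangle_x|\big\rangle. \tag{9}$$
*If $A$ is a bounded function on the lattice, possibly random but independent of $v_x$, and $F=\sigma(\psi,A\psi)$, then*
$$\langle\bar w_xF\rangle=\sigma\langle(\bar A\psi,\Psi_x)\rangle. \tag{10}$$

*Proof.* The vector $\psi^x$ is obtained by replacing $v_x$ with $\zeta_x$. The resolvent identity therefore gives $\Psi_x=a_xG\mathbf 1_x$, where $a_x=(v_x-\bar\zeta_x)\psi^x(x)$. Since $2i\sigma G^*G=G-G^*$,
$$2i\sigma(\Psi_x,\Psi_y)=\bar a_x\Psi_y(x)-a_y\overline{\Psi_x(y)}.$$
Let $x\ne y$. The first term is the product of $\overline{\psi^x(x)}$, which does not depend on $v_x$, and $(v_x-\zeta_x)\Psi_y(x)$. The latter is holomorphic in $v_x$, is bounded by the equations for $\psi$ and $\psi^y$ at the site $x$, and vanishes at $v_x=\zeta_x$. Its mean over $v_x$ is thus zero. The second term has mean zero over $v_y$ for the same reason.

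For $x=y$, applying (7) before and after the replacement gives
$$\sigma\langle\|\psi\|^2\rangle_x=\operatorname{Im}\psi^x(0)=\sigma\|\psi^x\|^2+h_x|\psi^x(x)|^2 ,$$
which yields the first expression for $\ell_x$.

Differentiating the Cauchy density shows that, for every bounded $X$,
$$2ih_x\,\partial_{\zeta_x}\langle X\rangle_x=\langle\bar w_xX\rangle_x,\qquad -2ih_x\,\partial_{\bar\zeta_x}\langle X\rangle_x=\langle w_xX\rangle_x. \tag{11}$$
As $G$ is symmetric, $\langle\bar w_xG_{00}\rangle_x=2ih_x\psi^x(x)^2$. This is the second expression for $\ell_x$. Finally, (10) follows from $\bar w_x\psi=\Psi_x+\bar w_x\psi^x$ and $\langle w_x\psi\rangle_x=0$. ∎

*Proof of Theorem 2.* Work in a finite box, with $\sigma=\eta$ and $\zeta_x=ib$. Then $\eta\langle\|\psi\|^2\rangle\le1/b$, and by Jensen's inequality $\sum_x\ell_x\le b\langle\|\psi\|^2\rangle\le1/\eta$. By (9) and (10),
$$\Big|\sum_x\langle\bar w_xF\rangle\Big|\le\big(\eta\langle\|\psi\|^2\rangle\big)^{1/2}\Big(\sum_x\ell_x\Big)^{1/2}\le(b\eta)^{-1/2}.$$
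Replacing $A$ by $\bar A$ gives the same bound with $w_x$ in place of $\bar w_x$. A change of $\varepsilon$ or $b$ is a common shift of all the $\zeta_x$, so (11) gives (6). The Lipschitz bound survives the average over $W$ and the infinite-volume limit. ∎

For Theorem 1 we switch on the Cauchy disorder gradually. Attach to each site an independent planar Brownian motion started at $ih$. Let $Z^\sigma_x$ be its position when it first reaches height $\sigma$, and let $\mathcal F_\sigma$ be generated by $W$ and the paths up to these times. In the time $t=h-\sigma$, the real part of $Z_x^\sigma$ is a Cauchy process with jump measure $du/\pi u^2$. By the Poisson formula, $G^\sigma=G(Z^\sigma)$ is a martingale as $\sigma$ decreases.

We use the following isometry [19, Theorem 1.1]. If $X$ is a square-integrable function of a Poisson process and $\mathsf D$ is the difference produced by adding one point, then
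$$\langle|X|^2\rangle=\sum_{k\ge0}\frac1{k!}\,\|\langle\mathsf D^kX\rangle\|^2,$$
the norms being those of $L^2$ for powers of the intensity measure.

Apply this, given $W$, to the jumps of the Cauchy processes, with $X=G_{xy}$ or, on the torus, $X=\operatorname{Tr}G$. The means $\langle\mathsf D^kX\rangle$ are iterated differences evaluated at $Z\equiv ih$, so they do not depend on $t$. Hence
$$\mathcal V(t)=\langle|X(Z^{h-t})-X(ih)|^2\rangle,\qquad 0\le t<h,$$
is a power series in $t$ with nonnegative coefficients. Applying the isometry to $\mathsf DX$ identifies $\mathcal V'$ as the integral of $\langle|\mathsf DX|^2\rangle$ over sites and jump sizes. From (8) and $\pi^{-1}\int|1-uG_{zz}|^{-2}du=1/m_z$ we obtain
$$\mathcal V'=\sum_z\Big\langle\frac{|G_{xz}G_{zy}|^2}{m_z}\Big\rangle\quad(X=G_{xy}),\qquad \mathcal V'=\sum_z\Big\langle\frac{|(G^2)_{zz}|^2}{m_z}\Big\rangle\quad(X=\operatorname{Tr}G). \tag{12}$$

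From now on we assume (3), with $\alpha\le1$ without loss of generality. Unless stated otherwise $h=b$, so that $H$ is realized by $V=W-Z^0$ and $\langle m_0^\sigma\rangle=\pi\nu_0$. Constants may depend on the model, on $\varepsilon$ and on the constants in (3).

**Lemma 2.** *Let $a=\alpha/4$ and $p=(2+2a)/(2+a)\in(1,2)$. For $0<\sigma\le b$ and $0<\eta\le1$,*
$$\langle|G_{00}(Z^\sigma)-G_{00}(Z^\sigma+i\eta)|\rangle\le C\eta^a, \tag{13}$$
$$\langle|G^\sigma_{00}|^{1+a/2}\rangle\le C,\qquad \sum_y\big\langle(\sigma|G^\sigma_{0y}|^2)^p\big\rangle\le C\sigma^{a(p-1)/2}. \tag{14}$$
*Moreover, $\operatorname{Im}G^\sigma_{xy}$ converges in $L^1$ to a limit $J_{xy}$ as $\sigma\to0$. Almost surely $J_{00}>0$, and $J_{xy}\ne0$ for all nearest neighbours $x,y$.*

*Proof.* On the torus, writing $N(E)$ for the level number in the band of width $E$,
$$\operatorname{Im}\operatorname{Tr}G(\varepsilon+i\eta)=\int_0^\infty N(2\lambda)\,\frac{2\eta\lambda\,d\lambda}{(\lambda^2+\eta^2)^2}.$$
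Changing one potential changes $N$ by at most one, so $\langle(\delta N)^2\rangle\le L^d$ by the Efron–Stein inequality. Minkowski's inequality, the reverse Fatou lemma and (3) then bound the variance of the left side by $CL^d\eta^{\alpha-1}$, for fixed $\eta$ and all large $L$.

Take $X=\operatorname{Tr}G$ and $h=b+\eta$. The Poisson formula applied to $X^2$ shows that, given $W$, the real and imaginary parts of $X$ have equal variances. Thus $\mathcal V(b)\le CL^d\eta^{\alpha-1}$. Also, $|(G^2)_{zz}|\le m_z/(h-t)$ gives $\mathcal V'(b+\eta/2)\le CL^d\eta^{-2}$. The function $\mathcal V'$ is increasing and convex. Hence, for small $\eta$ and $\delta=\eta^{1+\alpha/2}$,
$$\mathcal V'(b)\le\mathcal V'(b-\delta)+\frac{2\delta}\eta\mathcal V'(b+\eta/2)\le\frac{\mathcal V(b)}\delta+\frac{CL^d\delta}{\eta^3}\le CL^d\eta^{\alpha/2-2}.$$
By (12), the Cauchy–Schwarz inequality and the limit $L\to\infty$,
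$$\langle|\partial_\eta G_{00}(\varepsilon+i\eta)|\rangle\le C\eta^{a-1}. \tag{15}$$
Integrating in $\eta$ and conditioning on $\mathcal F_\sigma$ gives (13).

Next, the difference of $G_{00}(Z^\sigma+i\eta)$ between $\eta=2^{-j}$ and $\eta=2^{-j-1}$ is bounded by $C2^j$ and has mean modulus at most $C2^{-ja}$. Its moment of order $1+a/2$ is therefore at most $C2^{-ja/2}$. Summing the norms gives the first bound in (14), and hence $\langle|G^\sigma_{00}|^2\rangle\le C\sigma^{a/2-1}$.

For $X=G_{00}$ and $h=b$ we have $\mathcal V'(b-\sigma)\le2\mathcal V(b-\sigma/2)/\sigma$, that is,
$$\sum_y\big\langle\sigma^2|G^\sigma_{0y}|^4/m_y\big\rangle\le C\sigma^{a/2}.$$
Translation invariance and (7) give $\sum_y\langle\sigma|G^\sigma_{0y}|^2m_y^{a/2}\rangle=\langle m_0^{1+a/2}\rangle\le C$. Since $(p-1)/(2-p)=a/2$, Hölder's inequality with weights $p-1$ and $2-p$ combines these two estimates into the second bound in (14).

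By (15), each $G_{xx}(\varepsilon+i\eta)$ converges almost surely and in $L^1$ as $\eta\to0$. The potentials have a positive density, so almost sure convergence persists when $V_y$ is shifted by one. By (8), $G_{xy}^2$ then converges, and by continuity in $\eta$ so does $G_{xy}$. Let $J_{xy}$ be the imaginary part of the limit. As $|\operatorname{Im}G_{xy}|^2\le m_xm_y$, the imaginary parts also converge in $L^1$. Hence $\operatorname{Im}G^\sigma_{xy}=\langle J_{xy}|\mathcal F_\sigma\rangle\to J_{xy}$.

The resolvent equation gives $(V_0-\varepsilon)J_{00}+\sum_{|y|=1}J_{y0}=0$, while $\langle J_{00}\rangle=\pi\nu_0>0$. So $J_{y0}\ne0$ with positive probability for some neighbour $y$, and by cubic symmetry for each of them.

By (8), $J_{y0}$ is a rational function of any single $V_z$. It therefore vanishes either identically or at finitely many values. The event $J_{y0}\ne0$ is thus almost surely unaffected by resampling any one potential, and by the zero–one law it has probability one. Finally, $J_{y0}^2\le J_{00}J_{yy}$ gives $J_{00}>0$. ∎

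We now regard the intensities $|G^\sigma_{xy}|^2$ as the weights of a random walk. Let $Q$ be the probability measure with density $J_{00}/\pi\nu_0$. It is equivalent to the original measure, and on $\mathcal F_\sigma$ its density is $m_0^\sigma/\pi\nu_0$. For random variables, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(Q)$, and $\|\cdot\|_1$ to $L^1(Q)$.

Given $q$ and an $\mathcal F_\sigma$-measurable variable $u$, let $U(y)=e^{iq\cdot y}\,u\circ T_y$, where $T_y$ translates the disorder. Define
$$K_\sigma u=\frac\sigma{m_0^\sigma}\sum_y|G^\sigma_{0y}|^2\,U(y).$$
The dependence on $q$ is usually left implicit. By (7), symmetry and translation invariance, $K_\sigma$ is self-adjoint and is a contraction in $L^1(Q)$, $L^2(Q)$ and $L^\infty$. Its energy is
$$\mathcal E_\sigma(u)=\sigma(u,u-K_\sigma u)=\frac{\sigma^2}{2\pi\nu_0}\sum_y\big\langle|G^\sigma_{0y}|^2\,|U(y)-U(0)|^2\big\rangle. \tag{16}$$

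Put $R_s=K_s/s$, and let $u$ be bounded and $\mathcal F_{\sigma'}$-measurable. Apply the first formula in (12) conditionally on $\mathcal F_{\sigma'}$, multiply by $U(y)$ and sum over $y$. The result is the exact equation
$$\partial_s\langle R_su|\mathcal F_{\sigma'}\rangle_Q=-\langle R_s^2u|\mathcal F_{\sigma'}\rangle_Q,\qquad s<\sigma'. \tag{17}$$
In particular, $-\partial_s(u,R_su)=\|R_su\|^2\ge(u,R_su)^2/\|u\|^2$. If $(u,K_{\sigma'}u)>0$, integration gives
$$\frac{(u,K_su)}{\|u\|^2}\ge\frac s{s+\mathcal E_{\sigma'}(u)/(u,K_{\sigma'}u)},\qquad s\le\sigma'. \tag{18}$$

This bounds the spreading from above. For a lower bound we must exclude slowing down by large-scale inhomogeneities of the sample, and this is where Lemma 1 enters.

For $\rho\ge\rho_0=\max(1,1/b)$, let $\mathcal L_\rho$ be generated by the variables $W_x$ and the paths stopped at height $1/\rho$, at the sites $|x|\le\rho$.

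**Lemma 3.** *There is $\kappa\in(0,1]$ with the following property. Put $\theta=\kappa/2d$, and call $u$ $\sigma$-local if $|u|\le1$ and $u$ is $\mathcal L_{\sigma^{-\theta}}$-measurable. Then for small $\sigma$, all $q$ and all $\sigma$-local $u$,*
$$\|K_\sigma u-\langle K_\sigma u|\mathcal L_\rho\rangle_Q\|_1\le C\rho^{-\kappa},\qquad\rho_0\le\rho\le\sigma^{-\theta}. \tag{19}$$

*Proof.* Let $u$ be $\mathcal L_r$-measurable with $|u|\le1$, where $\rho\le r\le1/2\sigma$. Put $\psi=G^\sigma\mathbf 1_0$ and $F=\sigma(\psi,U\psi)=m_0K_\sigma u$. We show that for some $\kappa\in(0,1]$
$$\big\langle|F-\langle F|\mathcal L_\rho\rangle|\big\rangle\le C(\rho^{-\kappa}+r^d\sigma^\kappa). \tag{20}$$
This suffices. The bound applies also to $m_0$, by taking $u=1$ and $q=0$. The variable $\langle K_\sigma u|\mathcal L_\rho\rangle_Q=\langle F|\mathcal L_\rho\rangle/\langle m_0|\mathcal L_\rho\rangle$ has modulus at most one. For $r=\sigma^{-\theta}$ we have $r^d\sigma^\kappa=\sigma^{\kappa/2}\le\rho^{-\kappa}$.

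Condition on $\mathcal L_\rho$ and reveal the remaining randomness in a time $\tau$. For $-1\le\tau\le0$, run real Brownian motions whose final values are the Gaussian variables defining $W_x$, $|x|>\rho$. For $\tau\ge0$, run the rest of each planar path down to height $\sigma$. Give each path its own clock, chosen so that $\zeta_x=Z_x-i\sigma$ obeys
$$d\zeta_x=h_x\,d\beta_x,\qquad h_x=\operatorname{Im}\zeta_x,$$
with independent standard planar Brownian motions $\beta_x$. Then $h_x$ is a geometric Brownian motion, with $h_x(0)\le C(1+|x|)/\rho$. Therefore
$$\langle h_x(\tau)^{1/2}\rangle\le C(1+|x|)^{1/2}\rho^{-1/2}e^{-\tau/8}.$$

Write $\langle\cdots\rangle_\tau$ for the conditional mean at time $\tau$. For $\tau\ge0$, Lemma 1 applies to this mean. Let $\ell(\tau)=\sup_x\ell_x$.

In the last expression in (9), split off $\tilde G=G_{00}(Z^\sigma+i\eta)$. By (7) and (11), $|\langle\bar w_x\tilde G\rangle_x|$ is bounded both by $1/\eta$ and by $8h_x\eta^{-2}e^{-2c\eta|x|}$. Taking the geometric mean, we find
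$$\ell(\tau)\le\langle|G^\sigma_{00}-\tilde G|\rangle_\tau+C\eta^{-2}\sum_xh_x(\tau)^{1/2}e^{-c\eta|x|}.$$
By (13), $\langle\ell(\tau)\rangle\le C\eta^a+C\eta^{-d-3}\rho^{-1/2}e^{-\tau/8}$. The choice $\eta^{d+4}=\rho^{-1/2}e^{-\tau/8}$ gives
$$\langle\ell(\tau)\rangle\le C\big(\rho^{-1/2}e^{-\tau/8}\big)^{a/(d+4)}. \tag{21}$$
For $\tau<0$ define $\ell(\tau)=\langle\ell(0)\rangle_\tau$, so that (21) remains valid.

The function $U$ depends on the randomness at $x$ only within distance $r$ of $x$. Let $F_x$ be the part of the sum defining $F$ that comes from $|y-x|\le r$. Then
$$|F_x|\le M_x:=\sigma\sum_{|y-x|\le r}|\psi(y)|^2,\qquad S:=\sum_x\langle M_x^p\rangle\le Cr^{dp}\sigma^{a(p-1)/2},$$
the last bound by (14). Let $\Pi_xX$ be the part of the martingale representation of $X$ driven by the Brownian motions at $x$. We have
$$F-\langle F|\mathcal L_\rho\rangle=\sum_x\Pi_x(F-F_x)+\sum_x\Pi_xF_x .$$
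In each sum the quadratic variations add. Since $1<p<2$, the Burkholder–Davis–Gundy and Doob inequalities bound the $p$-th moment of the second sum by $C\sum_x\langle|F_x|^p\rangle\le CS$.

In the first sum, $F-F_x$ depends on the path at $x$ only through its endpoint. By (11), its integrands for $\tau\ge0$ are, up to constant factors, $\langle\bar w_x(F-F_x)\rangle_\tau$ and $\langle w_x(F-F_x)\rangle_\tau$. The two are interchanged by conjugating $U$, so we treat the first. By (10) it equals
$$\sigma\langle(\bar U\psi,\Psi_x)\rangle_\tau-\sigma\langle(\bar U\psi,\mathbf 1_{\{|\cdot-x|\le r\}}\Psi_x)\rangle_\tau .$$
By (9) and Bessel's inequality, the squared moduli of the first terms sum to at most $\langle m_0\rangle_\tau\,\ell(\tau)$. The squared modulus of the second term is at most $\langle M_x\rangle_\tau\min(\langle M_x\rangle_\tau,\ell_x)$. The quadratic variation thus grows at a rate at most
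$$C\langle m_0\rangle_\tau\,\ell(\tau)+C\sum_x\langle M_x\rangle_\tau^p\,\ell(\tau)^{2-p}. \tag{22}$$

The same bound holds for $\tau<0$. For $F-F_x$, a shift of $W_x$ is an opposite shift of $\zeta_x(0)$, and $h_x(0)\ge b/2$ when $|x|>\rho$. By (11) and the Clark–Ocone formula, the integrand is therefore bounded by a constant times the conditional mean of the moduli of the two integrands at time $0$. The Minkowski and Hölder inequalities then give (22).

Now take the suprema over $\tau$ of $\langle m_0\rangle_\tau$ and $\langle M_x\rangle_\tau$. The Burkholder–Davis–Gundy, Cauchy–Schwarz and Doob inequalities, together with (14), bound the mean modulus of the first sum by
$$C\Big(\int_{-1}^\infty\langle\ell(\tau)\rangle\,d\tau\Big)^{1/2}+C\Big(S\int_{-1}^\infty\langle\ell(\tau)\rangle^{2-p}\,d\tau\Big)^{1/2}.$$
With (21) and the bound on $S$, this proves (20). ∎

Since $K_\sigma u$ is nearly local, it is nearly known at a much earlier stage of the flow. This lets us run (17) backwards. Put $\mu=\kappa\theta$.

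**Lemma 4.** *Let $\sigma$ be small, let $\sigma\le\sigma'\le\sigma^{1/2}$, and let $u$ be $\sigma$-local. Then $f=\langle K_\sigma u|\mathcal L_{\sigma'^{-\theta}}\rangle_Q$ is $\sigma'$-local, and*
$$\|f-K_\sigma u\|_1\le C\sigma'^\mu,\qquad \mathcal E_{\sigma'}(f)\le\mathcal E_\sigma(u)+C\sigma'^{\,2+\mu}/\sigma. \tag{23}$$

*Proof.* The bound on $\delta=\|f-K_\sigma u\|_1$ is (19). Both $u$ and $f$ are $\mathcal F_{\sigma'}$-measurable. Put
$$r_s=R_s\big(\sigma u+(s-\sigma)f\big)-f,$$
so that $\|r_\sigma\|_1=\delta$. For $\sigma\le s'\le\sigma'$, Eq. (17) gives
$$r_{s'}=\langle r_\sigma|\mathcal F_{s'}\rangle_Q-\int_\sigma^{s'}\langle R_sr_s|\mathcal F_{s'}\rangle_Q\,ds .$$
Hence $\|r_{s'}\|_1\le\delta+\int_\sigma^{s'}\|r_s\|_1\,ds/s$, and Gronwall's lemma gives $\|r_{\sigma'}\|_1\le\delta\sigma'/\sigma$.

In other words, $g=u-(1-\sigma/\sigma')(u-f)$ satisfies $|g|\le1$ and $\|K_{\sigma'}g-f\|_1\le\delta\sigma'/\sigma$. We have $\sigma'(g-f)=\sigma(u-f)$ and $\operatorname{Re}(g,u-f)\le\operatorname{Re}(u,u-f)$. Therefore
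$$\mathcal E_{\sigma'}(g)\le\sigma\operatorname{Re}(u,u-f)+\delta\sigma'^2/\sigma\le\mathcal E_\sigma(u)+2\delta\sigma'^2/\sigma .$$
By the spectral theorem, $\mathcal E_{\sigma'}(K_{\sigma'}g)\le\mathcal E_{\sigma'}(g)$. Replacing $K_{\sigma'}g$ by $f$ changes the energy by at most $4\delta\sigma'^2/\sigma$. ∎

Let $e$ be the first coordinate vector, and put
$$\varphi(q,\sigma)=(1,K_\sigma1)=\frac\sigma{\pi\nu_0}\sum_ye^{iq\cdot y}\langle|G^\sigma_{0y}|^2\rangle .$$
This is the characteristic function of a probability distribution with cubic symmetry.

**Lemma 5.** *As $\sigma\to0$, $\|K_\sigma u-\langle K_\sigma u\rangle_Q\|\to0$, uniformly in $q$ and in $\sigma$-local $u$. Moreover, $\varphi(e,\sigma)\to0$.*

*Proof.* Take any sequence of triples $(\sigma,q,u)$ with $\sigma\to0$. Apply Lemma 4 with $\sigma'^{\,1+\mu/2}=\sigma$. Then $\|f-K_\sigma u\|\to0$ and $\mathcal E_{\sigma'}(f)/\sigma'\to0$.

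With $U(y)=e^{iq\cdot y}f\circ T_y$ and $G=G^{\sigma'}$, the Ward identity gives
$$\big(U(x)-U(y)\big)\operatorname{Im}G_{xy}=\sigma'\sum_z\bar G_{zx}G_{zy}\big[(U(x)-U(z))+(U(z)-U(y))\big].$$
By (16) and the Cauchy–Schwarz inequality, the right side tends to zero in $L^1$. For neighbours, $\operatorname{Im}G_{xy}\to J_{xy}\ne0$. Adding along a path, we conclude that $U(x)-U(0)\to0$ in probability for each fixed $x$.

Fix $\rho$ and let $f_\rho=\langle K_\sigma u|\mathcal L_\rho\rangle_Q$. By (19) and the equivalence of the two measures, $\limsup\langle|f-f_\rho|^2\rangle\le\epsilon(\rho)$, where $\epsilon(\rho)\to0$ as $\rho\to\infty$. For $|x|>2\rho$, the variables $f_\rho$ and $f_\rho\circ T_x$ are independent under the original measure. Hence
$$\limsup\langle|f_\rho-\langle f_\rho\rangle|^2\rangle\le\limsup\langle|f_\rho-e^{iq\cdot x}f_\rho\circ T_x|^2\rangle\le4\epsilon(\rho).$$
Letting $\rho\to\infty$ shows that the variance of $f$ tends to zero. Since $|f|\le1$, the same holds under $Q$, which proves the first claim.

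For $u=1$ and $q=x=e$, the relation $U(x)-U(0)\to0$ now becomes $(\exp(i)-1)\varphi(e,\sigma)\to0$. ∎

Equation (17) with $u=1$ reads $\sigma\partial_\sigma\varphi=\varphi-\|K_\sigma1\|^2$. By Lemma 5 it closes asymptotically:
$$\sigma\partial_\sigma\varphi=\varphi(1-\varphi)-o(1)\qquad(\sigma\to0), \tag{24}$$
uniformly in $q$. Also, (18) with $u=1$ and $\sigma'=b$, together with (7), gives for small $q$
$$\varphi(q,\sigma)\ge\frac\sigma{\sigma+Cq^2}. \tag{25}$$

The error in (24) need not be summable over scales, so this equation alone would allow the diffusion constant to drift to zero. The power-law errors of Lemma 4 exclude that.

*Proof of Theorem 1.* Put $\beta=\mu/8$, $q_j=2^{-j}e$ and $\sigma_j=4^{-(1-\beta)j}$. Note that $\sigma_j^\mu\le4^{-4\beta j}$. For large $j$ define
$$c_j=4^j\inf\Big\{\frac{\mathcal E_{\sigma_j}(u)}{\|u\|^2}\ :\ u\text{ is }\sigma_j\text{-local},\ \|u\|\ge\tfrac12-2^{-\beta j/2}\Big\},$$
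with the energy taken at $q=q_j$. The choice $u=1$ and (25) show that $c_j\le C$. We may therefore restrict the infimum to variables with $\mathcal E_{\sigma_j}(u)\le C4^{-j}$. These satisfy
$$\|u-K_{\sigma_j}u\|^2\le2\mathcal E_{\sigma_j}(u)/\sigma_j\le C4^{-\beta j}. \tag{26}$$

We first show that $c_j$ converges. Apply Lemma 4 to such a $u$, with $\sigma=\sigma_j$ and $\sigma'=\sigma_{j-1}$. The resulting $f$ is $\sigma_{j-1}$-local, and
$$\|f-u\|\le C2^{-\beta j},\qquad 4^j\mathcal E_{\sigma_{j-1}}(f)\le4^j\mathcal E_{\sigma_j}(u)+C2^{-\beta j}.$$
The map $z\mapsto z^2/|z|$, with $0\mapsto0$, preserves the modulus and is 2-Lipschitz. By (16), the energy of $f^2/|f|$ at $2q_j=q_{j-1}$ is at most four times that of $f$ at $q_j$. For large $j$ this variable is admissible for $c_{j-1}$. Hence $c_{j-1}\le c_j+C2^{-\beta j}$, and so
$$c_j\to c_\infty\in[0,\infty),\qquad c_j\le c_\infty+C2^{-\beta j}. \tag{27}$$

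Next we compare $c_j$ with $\varphi$. By (26) and Lemma 5, each of the variables $u$ above is within $o(1)$ in $L^2(Q)$ of a constant, whose modulus is at least $\frac12-o(1)$. Thus $(u,K_su)/\|u\|^2=\varphi(q_j,s)+o(1)$. Inserting this in (18) and optimizing over $u$ gives
$$\varphi(q_j,s)\ge\frac s{s+4^{-j}c_j}-o(1)\qquad(j\to\infty), \tag{28}$$
uniformly in $0<s\le\sigma_j$.

For the opposite bound, fix $t$ so large that $\varphi(q_j,t4^{-j})>1/2$ for all large $j$, as (25) permits. Apply Lemma 4 with $u=1$, $\sigma=t4^{-j}$ and $\sigma'=\sigma_j$. The error in the energy is $o(4^{-j})$, and $\|f\|\ge|\langle f\rangle_Q|=\varphi(q_j,t4^{-j})$. So $f$ is admissible, and
$$c_j\le\frac{t\,[1-\varphi(q_j,t4^{-j})]}{\varphi(q_j,t4^{-j})^2}+o(1). \tag{29}$$

We now prove that $c_\infty>0$. Suppose that $c_\infty=0$, and let $M=4\cdot2^{\beta/2}$. By (27) and (28),
$$\varphi(q_j,s_0M^{-j})\to1\quad\text{for every fixed }s_0>0. \tag{30}$$
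On the other hand, by (24) the quantity $x=1-\varphi$ obeys the logistic equation in the time $\ln(1/\sigma)$, up to $o(1)$. When $\sigma$ is divided by $M$, the exact logistic flow takes $x$ to $Mx/(1+(M-1)x)$. Since $M>4$, we can fix $x_0\in(0,1/2)$ so small that it takes $x_0/4$ to a value strictly above $x_0$.

Every real characteristic function satisfies $1-\varphi(2q)\le4(1-\varphi(q))$. Hence, for all sufficiently small $s$ and all $j$,
$$1-\varphi(q_j,s)\ge x_0\quad\Longrightarrow\quad1-\varphi(q_{j+1},s/M)\ge x_0 .$$
By Lemma 5 the premise holds for $j=0$ and small $s=s_0$. Induction then contradicts (30). Thus $c_\infty>0$.

It remains to identify the limit. By (25) and the bound $|\sigma\partial_\sigma\varphi|\le2$, the characteristic functions $\varphi(2^{-j}k,t4^{-j})$ are equicontinuous on compact sets of $k\in\mathbb R^d$, $t>0$. By (24) and (25), every subsequential limit has the form $t/(t+\Lambda(k))$, with $0\le\Lambda(k)\le Ck^2$.

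The function $\Lambda$ is continuous and has cubic symmetry. It is negative definite, being the limit as $t\to\infty$ of $t$ times one minus a characteristic function. By the Lévy–Khintchine formula,
$$\Lambda(k)=c'k^2+\int(1-\cos k\cdot y)\,n(dy)$$
for some $c'\ge0$ and a measure $n$ on $\mathbb R^d\setminus\{0\}$. Equation (28), and Eq. (29) with $t\to\infty$, show that $\Lambda(2^le)=4^lc_\infty$ for every integer $l$. Therefore
$$0=4\Lambda(2^le)-\Lambda(2^{l+1}e)=2\int(1-\cos2^ly_1)^2\,n(dy)$$
for all $l$, and $n$ is carried by $\{y_1=0\}$. By symmetry $n=0$. Hence $\Lambda(k)=c_\infty k^2$ for every subsequence, and
$$\varphi(\sqrt\eta\,k,\eta)\to\frac1{1+c_\infty k^2}\qquad(\eta\to0).$$

Now $\pi\nu_0\varphi(q,\eta)$ is the quantity $\Phi$ of Theorem 2, with $A(y)=e^{iq\cdot y}$ and Cauchy width $b-\eta$. By (6), restoring the width $b$ changes it by $O(\eta^{1/2})$. This proves (4) for purely imaginary $\omega$, with $D=2c_\infty$.

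The left side of (4) is holomorphic for $\operatorname{Im}\omega>0$. By the Ward identity and the Cauchy–Schwarz inequality, it is bounded by $C/\operatorname{Im}\omega$ uniformly in $\lambda$. Vitali's theorem extends the convergence to the whole half-plane.

Finally, the limiting distribution of $\sqrt\eta\,y$ has characteristic function $(1+Dk^2/2)^{-1}$ and second moment $dD$. Fatou's lemma gives (5). ∎

We close with what has not been proved. Condition (3) is expected throughout the metallic phase for $d\ge3$, with $\alpha=1/2$ in three dimensions [1], but we have not verified it at any energy. Nor have we shown that the conductivity vanishes at the mobility edge. Where it does vanish, Theorem 1 excludes every power-law bound on $\chi(E)$, but it does not show that $\chi(E)$ has a positive limit. The volume in (1) grows at fixed $E$, so the limit at fixed $\langle N\rangle$ is not determined here. The proof uses both the Cauchy component and the reality of the hopping.

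The level statistics enters the argument only through (15). That estimate on a single diagonal Green function is therefore by itself a sufficient condition for normal diffusion in this model.

**References**

[1] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).

[2] N. Minami, Commun. Math. Phys. **177**, 709 (1996).

[3] B. L. Altshuler, I. Kh. Zharekeshev, S. A. Kotochigova and B. I. Shklovskii, Sov. Phys. JETP **67**, 625 (1988).

[4] V. E. Kravtsov, I. V. Lerner, B. L. Altshuler and A. G. Aronov, Phys. Rev. Lett. **72**, 888 (1994).

[5] A. G. Aronov and A. D. Mirlin, Phys. Rev. B **51**, 6131 (1995).

[6] J. T. Chalker, V. E. Kravtsov and I. V. Lerner, JETP Lett. **64**, 386 (1996).

[7] E. Bogomolny and O. Giraud, Phys. Rev. Lett. **106**, 044101 (2011); S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler and L. Vidmar, arXiv:2506.11675.

[8] P. Lloyd, J. Phys. C **2**, 1717 (1969).

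[9] A. B. Harris, J. Phys. C **7**, 1671 (1974).

[10] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

[11] L. Erdős, M. Salmhofer and H.-T. Yau, Ann. Henri Poincaré **8**, 621 (2007); A. Black, R. Drogin and F. Hernández, preprint (2025).

[12] OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint (2026), github.com/openai/math.

[13] *Quantum diffusion at fixed weak disorder in the three-dimensional Anderson model*, arXiv:2612.44282.

[14] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019); H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, preprint (2025).

[15] B. M. Escher, R. L. de Matos Filho and L. Davidovich, Nature Phys. **7**, 406 (2011).

[16] O. Schramm and J. E. Steif, Ann. of Math. **171**, 619 (2010).

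[17] V. Jakšić and Y. Last, Invent. Math. **141**, 561 (2000).

[18] C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).

[19] G. Last and M. D. Penrose, Probab. Theory Relat. Fields **150**, 663 (2011).
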